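# VaR Super-additivity under Pairwise Negative Dependence: A Sharp Threshold at Fréchet Index One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** For negatively lower orthant dependent (NLOD) Fréchet risks of index $\alpha\le1$, Value-at-Risk (VaR) is known to be super-additive at every level. We ask what remains true when only small sub-portfolios are NLOD. If only pairs are, super-additivity holds for all dimensions, scales and levels if and only if $\alpha\le1/2$. For $\alpha>1/2$ and every large $n$, we construct $n$ pairwise negatively dependent risks, one of them dominant, that are strictly sub-additive at a level close to $1/n$. For convex transformations of the unit Fréchet law, pairs do suffice at levels above $0.9$. At all levels, sub-portfolios of size $k_0$ suffice, where $k_0\ge3$ is an absolute constant that we do not compute. Neither statement extends to the star-shaped class of Mohammed (2025). In that class, for every $n\ge3$ and every level $p>1-1/n$, there are $n$ risks that are strictly sub-additive at $p$ although every proper sub-vector is NLOD.

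## 1 Introduction

### 1.1 Motivation and related literature

Pooling risks with infinite means can raise the VaR at every probability level. This was shown for stable laws by Ibragimov (2009) and for super-Pareto laws by Chen, Embrechts and Wang (2025). Larger classes of independent risks are treated by Arab et al. (2025), Müller (2025), Vincent (2025) and Chen, Lin and Wang (2026).

The effect persists under negative dependence. Chen, Embrechts and Wang (2025) allow weak negative association. Chen and Shneer (2026) weaken this to NLOD, for a class that contains the convex transformations of the unit Fréchet law; see also Chen, Lin and Wang (2026, Proposition 9). Mohammed (2025, Section 3.3) proves that an NLOD vector is VaR super-additive whenever its margins are continuous, have lower endpoint zero, and make each $x\log F_i(x)$ non-increasing. This replaces convex transformations by star-shaped ones. He also weakens NLOD to negative simplex dependence (NSD), the requirement that $F_S\le\prod_iF_i$ for the aggregate $S$.

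Each of these hypotheses concerns the joint law of the whole portfolio. Information about dependence is more often available for pairs or small groups. In the limit $p\uparrow1$ pairs are enough, because pairwise negative dependence fixes the tail asymptotics of a sum of regularly varying risks (Chen and Yuen, 2009). We determine how far the hypotheses can be reduced in this direction when the level and the dimension are arbitrary.

### 1.2 Contributions

Call a vector $k$-NLOD if all its sub-vectors of size at most $k$ are NLOD. Let $\mathcal F_\alpha$ denote the convex transformations of the Fréchet law of index $\alpha$, and $\mathcal S$ the margins admitted by Mohammed (2025). Precise definitions are in Section 1.3. We prove three results.

First, for Fréchet risks, passing from NLOD to $2$-NLOD moves the critical index from $1$ to exactly $1/2$ (Theorem 2.1). The counterexample above $1/2$ is explicit and also covers inverse gamma and Beta-prime laws in stated parameter ranges (Theorem 2.3 and Example 2.4). It operates at low levels. For margins in $\mathcal F_1$, no such example exists at a level above $0.9$ (Proposition 2.7).

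Second, for margins in $\mathcal F_1$, NLOD can be replaced by $k_0$-NLOD, where $k_0$ does not depend on the dimension, the margins or the level (Theorem 3.1). On this class, that strengthens the super-additivity results of Chen and Shneer (2026) and the NLOD criterion of Mohammed (2025).

Third, on $\mathcal S$ the order of dependence cannot be reduced at all. Even $(n-1)$-NLOD fails, at any prescribed level above $1-1/n$ and with any tail index in $(0,1]$ (Theorem 3.3). Convex and star-shaped transformations therefore need very different amounts of dependence information.

| Margins | Levels $p>0.9$ | All levels |
|---|---|---|
| $\mathcal F_\alpha$, $\alpha\le\frac12$ | $2$ | $2$ (Thm. 2.1) |
| $\mathcal F_\alpha$, $\frac12<\alpha\le1$ | $2$ (Prop. 2.7) | between $3$ and $k_0$ (Thms. 2.1, 3.1) |
| $\mathcal S$ | no finite order (Thm. 3.3) | no finite order |

*Table 1: The smallest $k\ge2$ for which $k$-NLOD guarantees super-additivity in every dimension.*

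### 1.3 Setting, notation and preliminaries

Let $\mathbf X=(X_1,\dots,X_n)$, with $n\ge2$, have non-negative components with margins $F_i$. Write
$$
S=\sum_iX_i,\qquad \mathrm{VaR}_p[X]=\inf\{x:\mathbb P(X\le x)\ge p\},\qquad t(p)=\sum_i\mathrm{VaR}_p[X_i].
$$
The vector is *super-additive at $p$* if $\mathrm{VaR}_p[S]\ge t(p)$, and *strictly sub-additive at $p$* otherwise. It is *VaR super-additive* if it is super-additive at every $p\in(0,1)$.

**Definition 1.1.** The vector $\mathbf X$ is *$k$-NLOD* if
$$
\mathbb P(X_i\le x_i\text{ for all }i\in J)\le\prod_{i\in J}F_i(x_i)
$$
for all $J$ with $|J|\le k$ and all real $x_i$.

The case $k=n$ is NLOD, and $k=2$ is pairwise negative quadrant dependence (Lehmann, 1966). Writing $\varphi(x)=\int_0^\infty\mathbf 1\{\varphi(x)>y\}\,dy$ shows that a $k$-NLOD vector satisfies
$$
\mathbb E\prod_{i\in J}\varphi_i(X_i)\le\prod_{i\in J}\mathbb E\varphi_i(X_i),\qquad |J|\le k, \tag{1.1}
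$$
for non-negative, non-increasing $\varphi_i$. In particular, $k$-NLOD is preserved by increasing maps of the coordinates. Under $2$-NLOD, square-integrable variables $\varphi_i(X_i)$ of this kind have non-positive covariances, and so do bounded non-decreasing functions of distinct coordinates.

The Fréchet law of index $\alpha$ and scale $\theta$ has distribution function $\exp\{-(x/\theta)^{-\alpha}\}$. It is *unit Fréchet* if $\alpha=\theta=1$. We use two kinds of classes.

- $\mathcal F_\alpha$ consists of the laws of $g(Z^{1/\alpha})$, where $Z$ is unit Fréchet and $g$ is strictly increasing and convex on $[0,\infty)$ with $g(0)=0$.
- $\mathcal S$ consists of the continuous $F$ with $F(0)=0$ and $F>0$ on $(0,\infty)$ for which $x\log F(x)$ is non-increasing.

The classes $\mathcal F_\alpha$ increase with $\alpha$. The class $\mathcal F_1$ is the super-Fréchet class of Chen and Shneer (2026), and $\mathcal F_1\subset\mathcal S$.

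Our positive results reduce to one inequality. Let $\mathbf Z$ have unit Fréchet margins, so that each $T_i=1/Z_i$ is standard exponential. For $\gamma>0$ and weights $a=a_1\ge a_2\ge\dots\ge a_n>0$, set
$$
\lambda=\Big(\sum_ia_i^\gamma\Big)^{1/\gamma},\qquad \delta=\lambda-a>0,\qquad B=\Big\{\sum_i(a_iZ_i)^\gamma\le1\Big\},\qquad q=\mathbb P(B).
$$
The inequality is
$$
q\le e^{-\lambda}. \tag{1.2}
$$
The reduction uses the supporting-line argument of Chen, Lin and Wang (2026, Lemma 2).

**Lemma 1.2.** *Let $\gamma=1/\alpha$ and $p_0\in[0,1)$. Suppose that (1.2) holds for every $k$-NLOD vector $\mathbf Z$ and all weights with $e^{-\lambda}>p_0$. Then every $k$-NLOD vector with margins in $\mathcal F_\alpha$ is super-additive at every $p>p_0$.*

*Proof.* Write $X_i=g_i(Z_i^\gamma)$, where $\mathbf Z$ is $k$-NLOD, and let $p=e^{-\lambda}>p_0$. If $c_i>0$ is a subgradient of $g_i$ at $\lambda^{-\gamma}$, then
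$$
S-t(p)\ge\sum_ic_i(Z_i^\gamma-\lambda^{-\gamma}).
$$
Take $a_i^\gamma=\lambda^\gamma c_i/\sum_jc_j$, relabelling if necessary. Then $\{S\le t(p)\}\subseteq B$, so $\mathbb P(S\le t(p))\le p$. Applying this at $p'\in(p_0,p)$ gives $\mathrm{VaR}_p[S]\ge t(p')$. Now let $p'\uparrow p$. ∎

Section 2 treats pairs and Section 3 treats higher orders. Section 4 concludes. The Appendix contains one longer proof and some elementary computations.

## 2 Pairwise negative dependence

**Theorem 2.1.** *For $\alpha>0$, the following are equivalent.*

1. *Every $2$-NLOD vector, of any dimension, whose margins are Fréchet of index $\alpha$ with arbitrary scales is VaR super-additive.*
2. *Every $2$-NLOD vector with margins in $\mathcal F_\alpha$ is VaR super-additive.*
3. *$\alpha\le1/2$.*

Clearly (2) implies (1). We prove (3)⇒(2) in Section 2.1 and (1)⇒(3) in Section 2.2.

### 2.1 Indices up to one half

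We use three bounds on $q$. The first is a case of the union bound of Gallot (1966) and Kounias (1968). The third is a conditional form of the tail-mean bound used in risk aggregation under dependence uncertainty (see Bernard et al., 2014).

**Lemma 2.2.** *Let $\mathbf Z$ be $2$-NLOD. Put $\mu_\gamma(x)=\mathbb E(x+T)^{-\gamma}$ for a standard exponential $T$.*

*(i) $q\le\big(1+\sum_i(e^{a_i}-1)\big)^{-1}$.*

*(ii) If $\lambda\ge2$, then $q\le\big(1+(\lambda/a)^\gamma(2e^{\lambda-2}-1)\big)^{-1}$.*

*(iii) If $q\ge e^{-\lambda}$, then $a^\gamma\mu_\gamma(\lambda)+(\lambda^\gamma-a^\gamma)\mu_\gamma(\delta)\le1$.*

*Moreover, $\mu_1(x)\ge1/(x+1)$ and $\mu_2(x)\ge1/(x(x+2))$ for $x>0$.*

*Proof.* By Cantelli's inequality, if $W-\mathbb EW\ge y>0$ on $B$ and $\operatorname{Var}W\le v$, then $q\le(1+y^2/v)^{-1}$.

(i) Take $W=\sum_ie^{a_i}\mathbf 1\{a_iZ_i\le1\}$. Its terms have mean $1$, variances $e^{a_i}-1$ and non-positive covariances. On $B$ every indicator equals one. So we may take $y=v=\sum_i(e^{a_i}-1)$.

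(ii) The numbers $w_i=(a_i/\lambda)^\gamma$ sum to one. On $B$ we have $\sum_iw_iT_i^{-\gamma}\le\lambda^{-\gamma}$, and hence $\sum_iw_iT_i\ge\lambda$ by Jensen's inequality. Thus
$$
W=\sum_iw_i(T_i-\lambda+2)^+\ge2\quad\text{on }B.
$$
With $c=e^{2-\lambda}$, we have $\mathbb EW=c$ and $\operatorname{Var}W\le w_1c(2-c)$. Take $y=2-c$.

(iii) For every $x>0$ we have $\mathbb P(T_1>x\mid B)\le e^{\lambda-x}$. Since $B\subseteq\{T_1\ge a\}$, we also have
$$
\mathbb P(T_j>x\mid B)\le e^{\lambda}e^{-a}e^{-x}=e^{\delta-x},\qquad j\ge2.
$$
So, given $B$, the variable $T_1$ is stochastically smaller than $\lambda+T$, and $T_j$ is stochastically smaller than $\delta+T$. Taking conditional expectations in $\sum_ia_i^\gamma T_i^{-\gamma}\le1$ gives (iii).

The bound on $\mu_1$ is Jensen's inequality. Integration by parts, followed by Jensen's inequality for the density $ue^{-u}$, gives
$$
\mu_2(x)=\frac1x-\mu_1(x)=\frac1x\int_0^\infty\frac{ue^{-u}}{x+u}\,du\ge\frac1{x(x+2)}.\qquad∎
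$$

*Proof of Theorem 2.1, (3)⇒(2).* Since $\mathcal F_\alpha\subseteq\mathcal F_{1/2}$, Lemma 1.2 reduces the claim to (1.2) with $\gamma=2$.

*Case $a\ge1$.* We have $\lambda^2-a^2=\delta(\delta+2a)$, so
$$
(\lambda^2-a^2)\mu_2(\delta)\ge\frac{\delta+2a}{\delta+2}\ge1.
$$
As $a^2\mu_2(\lambda)>0$, Lemma 2.2(iii) forces $q<e^{-\lambda}$.

*Case $a<1$ and $\lambda\le2.3$.* The function $\rho(x)=(e^x-1)/x^2$ is convex on $(0,\infty)$, as its series shows. It decreases on $(0,1]$ because $\rho'(1)=2-e<0$. Also $\rho(2.3)<1.70<\rho(1)$. Hence $\rho(a_i)\ge\rho(\min\{1,\lambda\})\ge\rho(\lambda)$, and
$$
\sum_i(e^{a_i}-1)=\sum_ia_i^2\rho(a_i)\ge\lambda^2\rho(\lambda)=e^\lambda-1.
$$
Lemma 2.2(i) gives (1.2).

*Case $a<1$ and $\lambda>2.3$.* By Lemma 2.2(ii), it suffices to show that
$$
\lambda^2\,\frac{2e^{\lambda-2}-1}{e^\lambda-1}=\lambda^2\Big(2e^{-2}-\frac{1-2e^{-2}}{e^\lambda-1}\Big)\ge1.
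$$
Both factors are positive and increasing in $\lambda$. At $\lambda=2.3$ we have $5.29\,(2e^{0.3}-1)>8.99>e^{2.3}-1$. ∎

### 2.2 Indices above one half

The construction uses only the shape of the quantile function near zero and the growth of its truncated mean.

**Theorem 2.3.** *Let $F$ have a continuous, strictly increasing quantile function $Q:(0,1)\to(0,\infty)$. Suppose that $Q$ is concave and continuously differentiable near $0$. Suppose also that, for some $\sigma\in[0,\frac14]$ and all $x>0$,*
$$
\frac{Q'(xu)}{Q'(u)}\to x^{\sigma-1}
\qquad\text{and}\qquad
\int_0^{1-u}Q(v)\,dv=o\big(Q'(u)\big)\qquad(u\downarrow0). \tag{2.1}
$$
*For an integer $m$, put*
$$
\theta=\frac{1.02\,(1+\sigma)}{m^2},\qquad p=\frac1m-\frac{1.01}{m^2}.
$$
*For all sufficiently large $m$, there is a $2$-NLOD vector $(X_0,\dots,X_m)$, with $X_0\sim F$ and $X_j/\theta\sim F$ for $j\ge1$, that is strictly sub-additive at $p$.*

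The starting point is a classical device. A mixture of a random permutation and a constant vector, with weights $1-1/m$ and $1/m$, has pairwise independent coordinates. We keep the permutation and redesign the event of probability $1/m$. Labels are converted to uniform variables as in Latin hypercube sampling (McKay et al., 1979).

*Proof.* Fix $u_0\le1/3$ such that $Q$ is concave with a positive continuous derivative on $(0,u_0]$. Put $h=\lfloor u_0m\rfloor$ and $N=m-1-h$. Take $m$ so large that $h\ge5$ and $2N\ge m$.

*Step 1: construction.* Let $U_0$ be uniform on $(0,1)$, and let $A=\{U_0<1/m\}$. On $A$, write
$$
U_0=\frac1m-\frac R{m^2},\qquad R\in(0,m).
$$
We define labels $K_1,\dots,K_m\in\{1,\dots,m\}$. On $A^c$ they form a uniform random permutation, independently of $U_0$. On $A$ their conditional law given $R$ is as follows.

| Range of $R$ | Labels |
|---|---|
| $(0,2]$ | independent, equal to $1,2,3$ with probabilities $1-\frac R2,\ \frac R4,\ \frac R4$ |
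| $(2,3]$ | independent, uniform on $\{2,3\}$ |
| $(3,h]$ | all equal to $\lceil R\rceil$ |
| $(h,m-1]$ | $K_j=h+1+((j+I)\bmod N)$, with $I$ uniform on $\{0,\dots,N-1\}$ |
| $(m-1,m)$ | all equal to $m$ |

Let $V_1,\dots,V_m$ be independent uniform variables on $(0,1)$, independent of everything else. Set
$$
U_j=\frac{K_j-V_j}m,\qquad X_0=Q(U_0),\qquad X_j=\theta\,Q(U_j).
$$

*Step 2: margins and dependence.* The table gives $\int_0^m\mathbb P(K_j=c\mid R=r)\,dr=1$ for each label $c$. Hence $K_j$ is uniform given $A$, as it is given $A^c$. Each $U_j$ is therefore uniform.

For distinct $i,j\ge1$ and labels $c\le d$,
$$
\mathbb P(K_i\le c,\,K_j\le d)\le\frac1m\cdot\frac cm+\frac{m-1}m\cdot\frac{c(d-1)}{m(m-1)}=\frac{cd}{m^2}.
$$
Next, $r\mapsto\mathbb P(K_j\le c\mid R=r)$ is non-increasing and has average $c/m$ over $(0,m)$. Since $R$ decreases in $U_0$, it follows that
$$
\mathbb P(U_0\le u,\,K_j\le c)\le uc/m\qquad\text{for }u\le1/m.
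$$
For $u\ge1/m$ equality holds. So $(U_0,K_1,\dots,K_m)$ is $2$-NLOD. Conditioning on the independent $V_j$ shows that $(U_0,\dots,U_m)$ is $2$-NLOD, and hence so is $(X_0,\dots,X_m)$.

*Step 3: rescaling.* Put $b=Q'(1/m)/m^2$ and $z=(1+m\theta)Q(1/m)$, and define
$$
\psi_m(x)=(1+\sigma)\frac{Q(x/m)-Q(1/m)}{mb},\qquad \Psi=\frac1m\sum_{j=1}^m\psi_m(mU_j).
$$
On $A$, concavity gives $Q(U_0)\le Q(1/m)-bR$. Therefore
$$
S\le z+b\,(1.02\,\Psi-R)\quad\text{on }A. \tag{2.2}
$$
By (2.1) and the monotonicity of $Q'$, we have $Q'(p)/Q'(1/m)\to1$. Hence
$$
t(p)=(1+m\theta)Q(p)=z-b\,(1.01+o(1)). \tag{2.3}
$$
Let $\psi(x)=(1+\sigma)\int_1^xy^{\sigma-1}dy$. Appendix B shows that $\psi_m\to\psi$ in $L^2(0,4)$, that
$$
\int_0^1\psi=-1,\qquad\frac12\int_1^3\psi<0.9,\qquad\int_3^4\psi<1.84, \tag{2.4}
$$
and that, for large $m$,
$$
\psi_m(x)\le2.5+0.4\,(x-5),\qquad5\le x\le h. \tag{2.5}
$$

*Step 4: the aggregate is small on almost all of $A$.* Let $G=A\cap\{1.02\,\Psi-R\le-1.015\}$. We consider three ranges of $R$.

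Suppose $R\le4$. Given $R$, the variables $mU_j$ are independent and lie in $(0,4)$, with a common density bounded by one. By (2.4), the conditional mean of $\psi(mU_j)$ is at most $-1+0.95R$ on $(0,2]$, at most $0.9$ on $(2,3]$, and at most $1.84$ on $(3,4]$. In all three cases, uniformly in $R$,
$$
\mathbb E[1.02\,\Psi-R\mid R]\le-1.02+o(1),\qquad\operatorname{Var}(\Psi\mid R)=O(1/m).
$$
By Chebyshev's inequality, $G$ fails with conditional probability $O(1/m)$. This range of $R$ has probability $4/m^2$, so the mass lost is $O(m^{-3})$.

Suppose $4<R\le h$. Then (2.5) gives $\Psi\le\psi_m(\lceil R\rceil)\le2.5+0.4(R-4)$. Thus $1.02\,\Psi-R\le-1.45$, and $G$ holds.

Suppose $h<R\le m-1$. The label $m$ is not used, and every other label is used at most twice. By (2.1),
$$
\frac1m\sum_{j=1}^mQ(U_j)\le\frac2m\sum_{c=1}^{m-1}Q(c/m)\le4\int_0^{1-1/(2m)}Q(v)\,dv=o(m^2b).
$$
So $\Psi$ is bounded above by a deterministic quantity that is $o(m)$, whereas $R>h\sim u_0m$. Again $G$ holds for large $m$.

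*Step 5: conclusion.* Step 4 gives
$$
\mathbb P(G)\ge\frac{m-1}{m^2}-O(m^{-3})>p
$$
for large $m$. By (2.2) and (2.3), $\mathrm{VaR}_p[S]\le z-1.015\,b<t(p)$. ∎

*Proof of Theorem 2.1, (1)⇒(3).* Let $\alpha>1/2$ and $\gamma=1/\alpha<2$. For the Fréchet law of unit scale,
$$
Q(u)=\big(\log\tfrac1u\big)^{-\gamma},\qquad Q'(u)=\frac\gamma u\big(\log\tfrac1u\big)^{-\gamma-1}.
$$
The derivative decreases near zero, and the first part of (2.1) holds with $\sigma=0$. Since $Q(v)\le(1-v)^{-\gamma}$ and $\gamma<2$, we have $\int_0^{1-u}Q=O(u^{-c})$ for some $c<1$. This is $o(Q'(u))$, so Theorem 2.3 contradicts (1). ∎

**Example 2.4.** Theorem 2.3 applies to two further families from Table 2 of Mohammed (2025). One is the inverse gamma law of shape $\alpha>1/2$. The other is the Beta-prime law $F(x)=(x/(1+x))^\beta$ with $\beta\ge4$. The hypotheses are checked in Appendix B.

**Remark 2.5.** The proof shows where the exponent comes from. The $m$ small risks have total scale of order $1/m$. On $A$, their extreme values are made to occur together, at a cost of $1/m^2$ in probability. For $\alpha<1$, their remaining values can be spread so that they add up to order $m^{1/\alpha-2}$. This tends to zero exactly when $\alpha>1/2$. Mixing the three lowest labels then gains slightly more than the $1/m^2$ that was lost.

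### 2.3 High levels

For margins in $\mathcal F_1$, the failure cannot occur at high levels. The reason is that a risk which nearly exhausts the available capital forces all the other risks to be very small, and this is unlikely under a Fréchet law.

**Lemma 2.6.** *Let $\gamma=1$ and let $\mathbf Z$ be $2$-NLOD. For $\ell>\max\{1,\delta\}$ and $s=\delta/\ell$,*
$$
q-e^{-\lambda}\le-\lambda s\,e^{-\lambda/(1-s)}+\frac{\lambda\delta^2}{2(1-s)^3}+2e^{1-\ell}. \tag{2.6}
$$

*Proof.* Let $C=\{a_iZ_i\le1-s\text{ for all }i\}$ and $\pi_i=\mathbb P(a_iZ_i>1-s)\le a_i/(1-s)$. Write $e_r$ for the elementary symmetric polynomials. Bonferroni's inequality and $2$-NLOD give $\mathbb P(C)\le1-e_1(\pi)+e_2(\pi)$. The next Bonferroni inequality, applied to independent events, bounds this by $\prod_i(1-\pi_i)+e_3(\pi)$. Since
$$
e_3(a_1,\dots,a_n)\le\frac{a\delta^2}2+\frac{\delta^3}6\le\frac{\lambda\delta^2}2,
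$$
we obtain
$$
\mathbb P(C)\le e^{-\lambda/(1-s)}+\frac{\lambda\delta^2}{2(1-s)^3}.
$$

On $B\setminus C$ there is an $i$ with $\sum_{j\ne i}a_jZ_j<\delta/\ell$. If $i\ne1$, lower the weight of $Z_1$ in this sum from $a_1$ to $a_i\le a_2$. In either case the weights now total $\delta$. The corresponding weighted harmonic mean of the $T_j$ exceeds $\ell$, and hence so does their weighted arithmetic mean. Therefore
$$
a_2(T_1-\ell+1)^++\sum_{j\ge2}a_j(T_j-\ell+1)^+>\delta\quad\text{on }B\setminus C.
$$
Markov's inequality gives $\mathbb P(B\setminus C)\le2e^{1-\ell}$. Adding the two bounds and using $e^{-\lambda}\ge(1+\lambda s)e^{-\lambda/(1-s)}$ yields (2.6). ∎

**Proposition 2.7.** *Every $2$-NLOD vector with margins in $\mathcal F_1$ is super-additive at every level $p>0.9$.*

*Proof.* By Lemma 1.2, it suffices to prove (1.2) for $\gamma=1$ and $\delta<\lambda<0.106$. Take $\ell=1+1/\delta$, so that $s=\delta^2/(1+\delta)<0.0102$.

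The first term on the right of (2.6) is at most $-0.8\lambda\delta^2$, and the second is at most $0.52\lambda\delta^2$. Since $2x^3e^{-x}<0.14$ for $x\ge1/0.106$, the third satisfies $2e^{-1/\delta}\le0.14\,\delta^3\le0.14\lambda\delta^2$. The sum of the three terms is negative. ∎

## 3 Negative dependence of higher order

### 3.1 Convex transformations need a bounded order

Although pairs do not suffice on $\mathcal F_1$, the order that is needed stays bounded as the portfolio grows.

**Theorem 3.1.** *There is an absolute constant $k_0$ such that every $k_0$-NLOD vector, of any dimension, with margins in $\mathcal F_1$ is VaR super-additive. Any such constant is at least $3$.*

The lower bound follows from Theorem 2.1. Existence is proved in Appendix A, by an argument by contradiction that gives no numerical value.

**Remark 3.2.** For Fréchet margins of index one, VaR super-additivity is equivalent to NSD (Mohammed, 2025, Section 3.3). For these margins, therefore, $k_0$-NLOD implies NSD in every dimension, whereas $2$-NLOD does not.

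### 3.2 Star-shaped transformations need the full order

A star-shaped transformation can push all the mass below a given quantile close to the origin. This removes the effect exploited in Lemma 2.6.

**Theorem 3.3.** *Let $n\ge3$, $p\in(1-1/n,1)$ and $\alpha\in(0,1]$. There are a law $F\in\mathcal S$ of tail index $\alpha$ and an exchangeable $(n-1)$-NLOD vector $(X_1,\dots,X_n)$ with margins $F$ that is strictly sub-additive at $p$.*

*Proof.* For $p_0\in(1-1/n,p)$ and $\eta\in(0,\frac12)$, put
$$
c=n(1-\eta),\qquad u=p_0^{1/c},\qquad\pi=1-u.
$$
As $p_0\uparrow p$ and $\eta\downarrow0$, the quantity $u^n+\pi^n$ tends to $p+(1-p^{1/n})^n$. Fix $p_0$ and $\eta$ so that $u^n+\pi^n>p$.

*The margin.* Let $F(x)=p_0^{\,\omega(x)/x}$ for $x>0$, where
$$
\omega(x)=\begin{cases}\eta,&0<x\le\eta,\\ x,&\eta<x\le1,\\ 1,&1<x\le n,\\ (x/n)^{1-\alpha},&x>n.\end{cases}
$$
This is a continuous distribution function of tail index $\alpha$. It lies in $\mathcal S$ because $\omega$ is non-decreasing. It gives masses $p_0$, $u-p_0$ and $\pi$ to the intervals $(0,\eta]$, $(1,c]$ and $(c,\infty)$, which we call low, middle and high.

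*The dependence.* We use a parity perturbation, as in Bernstein's classical example of pairwise independent events. Let $H\subseteq\{1,\dots,n\}$ be random with
$$
\mathbb P(H=D)=\pi^{|D|}u^{n-|D|}+(-1)^{|D|}\pi^n.
$$
These numbers are non-negative because $\pi<u$. The second term cancels when any one coordinate is summed out. So this is a probability law under which any $n-1$ of the events $\{i\in H\}$ are independent, each of probability $\pi$.

Put $r=1-p_0/u<1/n$. Independently of $H$, let $I\in\{0,\dots,n\}$ satisfy $\mathbb P(I=i)=r$ for $i\ge1$. Declare coordinate $i$ high if $i\in H$, middle if $i\notin H$ and $I=i$, and low otherwise. Given these types, draw the $X_i$ independently from $F$ conditioned on the corresponding intervals. Since $u(1-r)=p_0$, every margin is $F$.

For disjoint $J_1,J_2$ with $|J_1|+|J_2|\le n-1$,
$$
\mathbb P(\text{low on }J_1,\ \text{not high on }J_2)=u^{|J_1|+|J_2|}\big(1-|J_1|r\big)\le p_0^{|J_1|}u^{|J_2|},
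$$
by Bernoulli's inequality. So the vector of types is $(n-1)$-NLOD. The conditional probability of $\{X_i\le x\}$ is non-increasing in the type of coordinate $i$. By (1.1), $\mathbf X$ is $(n-1)$-NLOD as well.

*The quantiles.* On $\{H=\emptyset\}$, at most one coordinate is middle and the rest are low. Hence $S\le c+(n-1)\eta<n$ on an event of probability $u^n+\pi^n>p$, which gives $\mathrm{VaR}_p[S]<n$. On the other hand, $F(1)=p_0<p$ gives $t(p)>n$. ∎

## 4 Conclusions

The amount of negative dependence needed for VaR super-additivity depends on the margins. For Fréchet risks, information on pairs is enough exactly when the index is at most one half. For all super-Fréchet risks, pairs are enough above level $0.9$, and groups of bounded size are enough at every level. For the star-shaped class, the orthant inequalities of all proper sub-portfolios together are not enough, however small the tail index.

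Two questions remain open. The first is whether one can take $k_0=3$; only the last step of Appendix A uses more than three coordinates at a time. The second is to find the highest level at which pairwise negatively dependent Fréchet risks of index one can be strictly sub-additive.

## Appendix A. Proof of Theorem 3.1

Take $\gamma=1$ and write $Y_i=a_iZ_i$. Suppose that no $k_0$ exists. By Lemma 1.2, for each $k\ge3$ there are a $k$-NLOD vector $\mathbf Z$ and weights with $q>e^{-\lambda}$. Its dimension exceeds $k$, since NLOD would give $q\le\prod_ie^{-a_i}=e^{-\lambda}$. We let $k\to\infty$ along a subsequence on which $a$, $a_2$ and $\delta$ converge in $[0,\infty]$.

*Step 1: $\delta$ does not tend to zero.* Suppose that it does. After passing to a further subsequence, one of the following two cases holds throughout.

(a) $\delta\le e^{-1.2a}$. Apply Lemma 2.6 with $\ell=3\log(1/\delta)$. Here $a\le\frac56\log(1/\delta)$ and $\lambda s\to0$, so eventually $e^{-\lambda/(1-s)}\ge\delta^{5/6}/2$. Since $\delta\le\lambda$,
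$$
q-e^{-\lambda}\le-\frac{\lambda\,\delta^{11/6}}{6\log(1/\delta)}+O(\lambda\delta^2).
$$
This is eventually negative, a contradiction.

(b) $\delta>e^{-1.2a}$, so that $a\to\infty$. Let $D_1$ be the even indices and $D_2$ the odd indices from $3$ onwards. For $r=1,2$, put
$$
\delta_r=\sum_{j\in D_r}a_j,\qquad M_r=\frac1{\delta_r}\sum_{j\in D_r}a_jT_j.
$$
Because the weights are ordered, $\delta_2\le\delta_1$ and $\delta-a_2\le2\delta_2$. Let $s=2(\delta+2\delta_2)/(3a)$, which tends to zero. Then
$$
B\subseteq\{Y_1\le1-s,\ Y_2\le1\}\cup\Big\{Y_1\le1,\ \sum_{j\ge2}Y_j\le s\Big\}.
$$
We have $as+a_2-\delta\ge\frac23(\delta-\delta_2)\ge\delta/3$. So the first event has probability at most $e^{-a-as-a_2}\le e^{-\lambda-\delta/3}$.

For the second event, the Jensen and Cauchy–Schwarz inequalities give
$$
\sum_{j\ge2}Y_j\ge\frac{\delta_1}{M_1}+\frac{\delta_2}{M_2}\ge\frac{(\sqrt{\delta_1}+\sqrt{\delta_2})^2}{M_1+M_2}\ge\frac{\delta+2\delta_2}{M_1+M_2}.
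$$
That event therefore forces $M_1+M_2\ge1.5a$. By convexity of the exponential and (1.1) for three coordinates,
$$
\mathbb E\big[\mathbf 1\{Y_1\le1\}e^{0.9(M_1+M_2)}\big]\le\sum_{i\in D_1,\,j\in D_2}\frac{a_ia_j}{\delta_1\delta_2}\,\mathbb E\big[\mathbf 1\{Y_1\le1\}e^{0.9T_i}e^{0.9T_j}\big]\le100\,e^{-a}.
$$
By Markov's inequality, the second event has probability at most $100e^{-a}e^{-1.35a}\le100e^{-a}\delta^{9/8}$. Hence
$$
e^\lambda q\le e^{-\delta/3}+100\,e^\delta\delta^{9/8}<1
$$
for small $\delta$, again a contradiction.

*Step 2: $\lambda$ is bounded.* Lemma 2.2(iii) gives $\frac a{\lambda+1}+\frac\delta{\delta+1}\le1$, which is equivalent to $a\le1+1/\delta$. By Step 1, $a$ is bounded. If $\lambda\to\infty$, Lemma 2.2(ii) gives $q\le(a/\lambda)e^{2-\lambda}<e^{-\lambda}$ eventually, which is excluded. So $\lambda$ is bounded, and $q$ is bounded away from zero.

*Step 3: small weights have a negligible total.* We claim that if index sets $D$, depending on $k$, satisfy $\max_{j\in D}a_j\to0$, then $\sum_{j\in D}a_j\to0$.

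Suppose instead that $\sum_{j\in D}a_j\ge\varepsilon>0$ along a subsequence. Since $\mathbb EZ_1=\infty$, we can choose $L$ with $\varepsilon\,\mathbb E\min\{Z_1,L\}\ge2$. The variable $W=\sum_{j\in D}a_j\min\{Z_j,L\}$ is at most $1$ on $B$. It has mean at least $2$ and variance at most $L^2\lambda\max_{j\in D}a_j\to0$. Chebyshev's inequality gives $q\to0$, contrary to Step 2. This proves the claim.

Taking $D=\{2,\dots,n\}$ and using Step 1 shows that $\lim a_2>0$. Taking $D=\{j:j>k\}$, on which $a_j\le\lambda/k$, shows that $r_k:=\sum_{j>k}a_j\to0$.

*Step 4: conclusion.* Fix $s\in(0,1)$. On $B$, all of $Y_1,\dots,Y_k$ are at most $1$, and in addition $Y_1\le1-s$ or $Y_2\le s$. Two applications of $k$-NLOD give
$$
1<e^\lambda q\le e^{r_k}\Big(e^{-as/(1-s)}+e^{-a_2(1-s)/s}\Big).
$$
Let $a^*$ and $a_2^*$ be the limits of $a$ and $a_2$. Both are positive and finite. Letting $k\to\infty$ yields
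$$
1\le e^{-a^*s/(1-s)}+e^{-a_2^*(1-s)/s}.
$$
As $s\downarrow0$, the right side equals $1-a^*s+o(s)$. This contradiction completes the proof. ∎

## Appendix B. Computations for Section 2.2

**The functions $\psi_m$.** For $x\le h$ we have
$$
\psi_m(x)=(1+\sigma)\int_1^x\frac{Q'(y/m)}{Q'(1/m)}\,dy.
$$
The integrands are monotone and converge by (2.1). So $\psi_m\to\psi$ and $\psi_m'\to\psi'$ pointwise on $(0,\infty)$.

Potter's bounds for regularly varying functions (Bingham et al., 1987, Theorem 1.5.6) give $Q'(y/m)/Q'(1/m)\le2y^{-5/4}$ for all $y\le1$, once $m$ is large. Hence $|\psi_m(x)|\le10x^{-1/4}$ on $(0,1]$. On $[1,4]$, concavity gives $0\le\psi_m\le4$. Dominated convergence now gives $\psi_m\to\psi$ in $L^2(0,4)$.

By Fubini's theorem, $\int_0^1\psi=-(1+\sigma)\int_0^1y^\sigma dy=-1$. For $x\ge1$, both $\psi(x)$ and $\psi'(x)$ are non-decreasing in $\sigma$. It is therefore enough to check the remaining bounds at $\sigma=1/4$, where $\psi(x)=5(x^{1/4}-1)$:
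$$
\frac12\int_1^3\psi=2\cdot3^{5/4}-7=0.896\ldots,\qquad\int_3^4\psi=4\big(4^{5/4}-3^{5/4}\big)-5=1.834\ldots,
$$
$$
\psi(5)=2.476\ldots,\qquad\psi'(5)=0.373\ldots.
$$
This proves (2.4). Since $\psi_m$ is concave on $(0,h]$, it lies below its tangent at $5$, which gives (2.5) for large $m$.

**The laws of Example 2.4.** The inverse gamma density $f(x)\propto x^{-\alpha-1}e^{-1/x}$ increases near zero, so $Q$ is concave there. As $x\downarrow0$ we have $F(x)\sim x^2f(x)$, and hence
$$
uQ'(u)\sim Q(u)^2\sim\big(\log\tfrac1u\big)^{-2}.
$$
Thus $\sigma=0$. Also $Q(v)=O((1-v)^{-1/\alpha})$, so (2.1) holds when $\alpha>1/2$.

For the Beta-prime law, $Q(u)=u^\sigma/(1-u^\sigma)$ with $\sigma=1/\beta\le1/4$. The derivative $Q'(u)=\sigma u^{\sigma-1}(1-u^\sigma)^{-2}$ decreases near zero and satisfies the first part of (2.1). Finally, $\int_0^{1-u}Q=O(\log(1/u))=o(Q'(u))$.

## References

Arab, I., Lando, T., and Oliveira, P. E. (2025). Convex combinations of random variables stochastically dominate the parent for a new class of heavy tailed distributions. *Electronic Communications in Probability*, 30:1–11.

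Bernard, C., Jiang, X., and Wang, R. (2014). Risk aggregation with dependence uncertainty. *Insurance: Mathematics and Economics*, 54:93–108.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Chen, Y., Embrechts, P., and Wang, R. (2025). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. *Operations Research*, 73(3):1336–1344.

Chen, Y., Lin, L., and Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.

Chen, Y. and Shneer, S. (2026). Risk aggregation and stochastic dominance for a class of heavy-tailed distributions. *ASTIN Bulletin*, 56(1):206–219.

Chen, Y. and Yuen, K. C. (2009). Sums of pairwise quasi-asymptotically independent random variables with consistent variation. *Stochastic Models*, 25(1):76–89.

Gallot, S. (1966). A bound for the maximum of a number of random variables. *Journal of Applied Probability*, 3(2):556–558.

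Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. *Quantitative Finance*, 9(5):565–580.

Kounias, E. G. (1968). Bounds for the probability of a union, with applications. *The Annals of Mathematical Statistics*, 39(6):2154–2158.

Lehmann, E. L. (1966). Some concepts of dependence. *The Annals of Mathematical Statistics*, 37(5):1137–1153.

McKay, M. D., Beckman, R. J., and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21(2):239–245.

Mohammed, N. (2025). VaR at its extremes: impossibilities and conditions for one-sided random variables. arXiv:2512.07787.

Müller, A. (2025). Some remarks on the effect of risk sharing and diversification for infinite mean risks. *ASTIN Bulletin*, 55(3):747–756.

Vincent, L. (2025). Diversification and stochastic dominance: when all eggs are better put in one basket. arXiv:2507.16265.
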